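# Extended ν-Support Vector Machine Can Learn What Efficient Statistical Query Algorithms Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended ν-support vector classification (Eν-SVC) minimizes the conditional value-at-risk of the margin error, which is a non-convex problem for small ν. Takeda and Sugiyama bounded its generalization error by ν plus a margin term and gave a finite algorithm for the global solution. We ask whether an efficient learner of any kind can inherit this guarantee. For data in a ball of radius $R$ in $\mathbb R^n$, the answer changes at margins of order $R/\sqrt n$.

If the margin is at least $2R\sqrt{2\ln(1/\nu)/n}$ and ν is below both class proportions, one convex program recovers the guarantee with a quarter of the margin. In contrast, for any prescribed margin $o(R/\sqrt n)$, we construct distributions on which Eν-SVC exceeds that margin and has error at most ε, while no polynomial statistical query learner reaches error $1/2-\varepsilon$ on all of them. If noisy sparse parities are hard, this extends to all polynomial-time learners. A second example shows that, for fixed $\nu<1/2$ and margins of order $R/n$, the guarantee requires statistical query complexity $2^{\Omega(n)}$.

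## 1. Introduction

The ν-support vector classifier (ν-SVC) of Schölkopf et al. (2000) controls the fraction of margin errors through a parameter ν. Below a data-dependent value of ν, its solution collapses to zero. Perez-Cruz et al. (2003) removed this restriction by fixing the norm of the weight vector. The resulting method, Eν-SVC, is non-convex in the added range, and it often predicted better there in their experiments.

Takeda and Sugiyama (2008) interpreted Eν-SVC as minimization of the conditional value-at-risk (CVaR). They showed that a solution with a positive margin has generalization error at most ν plus a vanishing term, even in the non-convex range. They also gave a cutting plane algorithm that finds a global solution in finitely many steps.

The natural next step would be to obtain this guarantee in polynomial time. Hardness of the optimization problem would not rule that out, because a learner may use another objective or output a non-linear classifier.

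Hardness results for agnostic learning of halfspaces (Daniely, 2016; Diakonikolas et al., 2021, 2023; Tiegel, 2023) do not rule it out either. They provide distributions on which an accurate halfspace *exists*, whereas we need the CVaR minimizer to *be* that halfspace. On the basic parity construction it has no positive margin at all for $\nu<1/2$ (Section 4.1).

In this paper, we identify $R/\sqrt n$ as the order of the margin at which the guarantee becomes intractable. Section 2 reviews Eν-SVC and the models of computation. Section 3 shows that, above this order, convex ν-SVC with parameter $2\nu$ and a re-tuned bias gives essentially the same guarantee.

Section 4 contains the main results, two lower bounds for statistical query learners. In the first, Eν-SVC is almost perfect with $O(n)$ samples and a margin of order $R/\sqrt n$, while learners with a given polynomial budget are no better than chance, up to an arbitrarily small constant. It extends to general algorithms under a standard assumption. In the second, the gap in error is small, but the bound grows to $2^{\Omega(n)}$ as the margin decreases. To our knowledge, these are the first separations between the predictions of Eν-SVC and those of general classes of efficient learners.

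Section 5 concludes. All proofs are given in the Appendix.

## 2. Eν-SVC and Efficient Learners

### 2.1. Eν-SVC and Its Guarantee

Let $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$, be i.i.d. samples with $\|x_i\|\le R$. Let $m_+$ and $m_-$ be the class sizes, and let $\mathrm{err}(h)$ be the generalization error of a classifier $h$. With $[a]^+=\max\{a,0\}$, Eν-SVC solves

$$\min_{\|w\|=1,\;b,\;\rho}\ -\nu\rho+\frac1m\sum_{i=1}^m\big[\rho-y_i(\langle w,x_i\rangle+b)\big]^+ \tag{1}$$

and predicts by $\mathrm{sign}(\langle w,x\rangle+b)$.

For a unit vector $w$, the *margin error* of a sample is $-y(\langle w,x\rangle+b)$. The *value-at-risk* (VaR) $\alpha_{1-\nu}(w,b)$ is the smallest number that is exceeded by at most a fraction ν of the training margin errors. The CVaR $\phi_{1-\nu}(w,b)$ is the mean of their upper ν-tail. For fixed $(w,b)$, the minimum of (1) over ρ equals $\nu\phi_{1-\nu}(w,b)$ and is attained at $\rho=-\alpha_{1-\nu}(w,b)$ (Rockafellar & Uryasev, 2002).

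If the optimal value of (1) is negative, the constraint can be relaxed to $\|w\|\le1$, which gives convex ν-SVC. If it is positive, we say that ν is in the *non-convex range*.

We call $\gamma=-\alpha_{1-\nu}(w,b)$ the *margin* of $(w,b)$. The bound behind Theorems 3 and 4 of Takeda and Sugiyama (2008) says that, with high probability, a hyperplane with margin $\gamma>0$ satisfies

$$\mathrm{err}\le\nu+G(\gamma). \tag{2}$$

Here $G(\gamma)=O\big(\sqrt{\log m/(m\gamma^2)}\big)$ for $R=1$ and fixed confidence. This is the guarantee that we study, although our proofs do not use it.

### 2.2. Efficient Learners

A *statistical query* (SQ) learner (Kearns, 1998) adaptively chooses functions $q(x,y)\in[-1,1]$. An adversarial oracle returns each expectation up to an additive tolerance τ. We say that the learner has *complexity* $B$ if it makes at most $B$ queries with $\tau\ge1/B$. It may be randomized, use unlimited computation, and output any classifier.

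For general algorithms we need an assumption. Let μ be the uniform distribution of $(i,\sigma)\in[N]^k\times\{\pm1\}^k$. For $s\in\{\pm1\}^N$ and $\eta\in(0,1/2)$, let $\mu_s$ have density

$$1-(1-2\eta)\prod_{j=1}^k\sigma_js_{i_j} \tag{3}$$

with respect to μ. Under $\mu_s$, the product equals $-1$ with probability $1-\eta$.

**Assumption 1 (Noisy sparse parities).** *There is $c_0>0$ such that the following holds for every sufficiently large odd $k$ and every rational $\eta\in(0,1/2)$. No randomized polynomial-time algorithm using $N^{c_0k}$ samples distinguishes $\mu_s$, with $s$ uniform, from μ with advantage $1/2$ for all large $N$.*

This is a version of Conjecture 1.5 of Feldman et al. (2015), which predicts hardness up to about $N^{k/2}$ samples. Our SQ results are unconditional.

## 3. Large Margins: Convex ν-SVC Suffices

We first observe that the optimal CVaR is never much larger than zero in high dimensions. Put

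$$\gamma_0:=R\sqrt{2\ln(1/\nu)/n}.$$

**Lemma 2.** *For every training set and every $\nu\in(0,1)$, we have $\min_{w,b}\phi_{1-\nu}(w,b)\le\gamma_0$.*

Hence a solution with margin above $\gamma_0$ cannot lie deep in the non-convex range. Combining this with the random threshold argument of Kalai et al. (2008) gives the following theorem.

**Theorem 3.** *Let $0<\nu<\min(m_+,m_-)/m$, and suppose that a global solution of (1) has margin $\gamma>\gamma_0$. Then (1) with parameter $2\nu$ has a negative optimal value, so it reduces to a convex program. From its solution $w^\circ$ one can compute in polynomial time a bias $b'$ with*

$$-\alpha_{1-\nu}(w^\circ,b')\ge(\gamma-\gamma_0)/2 .$$

In particular, for $\gamma\ge2\gamma_0$, the bound (2) gives this efficiently computed classifier error at most $\nu+G(\gamma/4)$. Global optimization can therefore substantially improve the guarantee only at margins $O(R/\sqrt n)$, for fixed ν.

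## 4. Small Margins: Lower Bounds

### 4.1. Preliminaries

There is an obstacle to reusing known hard distributions. Suppose that $\mathbb E y=0$ and $\mathbb E[yx]=0$, as is the case when the label is a parity and the features are monomials of lower degree. Let $(w,b)$ have margin $\gamma>0$ in the population version of (1). Since $[-a]^+=[a]^+-a$, replacing $(w,b,\gamma)$ by $(-w,-b,-\gamma)$ lowers the objective by $(1-2\nu)\gamma$. Thus for $\nu<1/2$ no global solution has a positive margin, however accurate the best halfspace may be.

We specify each example by a random vector $Z$ with $\|Z\|\le R$. The label $y$ is uniform and independent of $Z$, and $x=yZ$. Define

$$\psi(w,r):=-\nu r+\mathbb E[r-\langle w,Z\rangle]^+,\qquad \psi^*:=\min_{\|w\|=1,\,r}\psi(w,r).$$

The function $\psi(w,\cdot)$ is convex, with right derivative $-\nu+\Pr\{\langle w,Z\rangle\le r\}$. Two standard lemmas reduce our task to computations with $Z$.

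**Lemma 4.** *There is a universal constant $c_1$ such that, with probability at least $0.99$, the following holds for all $\nu\in(0,1-c_1/\sqrt m)$. The minimum in (1) is attained and is at least $\psi^*-c_1R/\sqrt m$. Every global solution $(\hat w,\hat b,\hat\rho)$ has margin at least $\hat\rho$ and satisfies*

$$\psi(\hat w,\hat\rho\pm\hat b)\le\psi^*+c_1R/\sqrt m .$$

The next lemma is a second-moment form of the argument of Blum et al. (1994).

**Lemma 5.** *Let $P_0$ and $P_s$ be the images of probability distributions μ and $(1+f_s)\mu$ under one randomized map that does not depend on $s$. Suppose that $\mathbb E\langle f_s,f_{s'}\rangle_\mu^2\le\beta^2$ for independent uniform $s,s'$ in a finite set. Then for every SQ learner of complexity $B$ there are an $s$ and a valid oracle for $P_s$ such that, with probability at least $1-(B+1)B^2\beta$, the output $h$ satisfies*

$$\mathrm{err}_{P_s}(h)\ge\mathrm{err}_{P_0}(h)-1/B.$$

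Below, "fails on the family" means that the stated error is exceeded with probability at least $0.99$, for some member of the family and some valid oracle.

### 4.2. Almost Perfect Prediction versus Chance

**Theorem 6.** *For every $\varepsilon\in(0,1/4)$ and $C\ge1$ there are $t,C'>0$ with the following property. For every sufficiently large $n$, there is a finite family of class-balanced distributions on a ball of radius $R$ in $\mathbb R^n$ such that:*

*(a) For each member and each $m\ge C'n$, the following holds with probability at least $0.99$. Every $\nu\in[\varepsilon,1-\varepsilon]$ is in the non-convex range, and every corresponding global solution of (1) has margin at least $tR/\sqrt n$ and generalization error at most ε.*

*(b) Every SQ learner of complexity $n^C$ fails on the family to reach error $1/2-\varepsilon$.*

*(c) Under Assumption 1, no learner with training and prediction time $n^C$ reaches error $1/2-\varepsilon$ with probability $2/3$ on every member for all large $n$.*

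The constant $t$ depends on $C$, but any sequence that tends to zero eventually falls below it. This yields the counterpart of Theorem 3.

**Corollary 7.** *Fix $\varepsilon\in(0,1/4)$, $\nu\in[\varepsilon,1-\varepsilon]$ and any sequence $t_n\to0$. Consider the distributions on which global Eν-SVC with $n^2$ samples has, with probability at least $0.99$, margin at least $t_nR/\sqrt n$ and error at most ε. No SQ learner of polynomial complexity reaches error $1/2-\varepsilon$ with probability $2/3$ on all of them. Under Assumption 1, neither does any polynomial-time learner.*

Thus, in these models, the order $R/\sqrt n$ in Theorem 3 cannot be lowered by any unbounded factor.

The construction has two parts. Most samples are *informative* and follow Daniely's (2016) representation of a parity by a low-degree polynomial. A small fraction are *steering* samples, which force the CVaR minimizer to the accurate halfspace. They use the parity inequalities of linear programming decoding (Feldman et al., 2005) and the fact that norm maximization rewards integrality (Bodlaender et al., 1990). All constants must be independent of $n$, or the margin would fall below the critical order.

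**The space.** Let $k=J^3$, $d=J^2$ and $D=d+1$ for a large odd constant $J$, and let $N=\lfloor n^{1/(2d)}\rfloor$. A vector $w$ has one entry $w_I$ for each tuple $I\in[N]^l$, $0\le l\le d$. Its remaining $n-\sum_lN^l$ entries form a vector $u$. We use the Euclidean norm and the seminorm

$$\|w\|^2=\sum_{l=0}^d\operatorname*{avg}_{I\in[N]^l}w_I^2+\|u\|^2,\qquad |w|_1=\sum_{l=0}^d\operatorname*{avg}_{I\in[N]^l}|w_I|\le\sqrt D\,\|w\| .$$

Rescaling the coordinates identifies this space with standard $\mathbb R^n$. For $s\in\{\pm1\}^N$, let $v(s)$ have entries $v_I(s)=\prod_js_{I_j}$ and $u=0$. Then $\bar v:=v(s)/\sqrt D$ is a unit vector. We specify $Z$ through the linear functional $\langle\cdot,Z\rangle$.

**Informative samples.** For $a\in\{\pm1\}^k$, the number $-\prod_ja_j$ is an odd function of the odd integer $\sum_ja_j$. Interpolating this function at the $d+1$ odd integers in $[-d,d]$ gives an odd multilinear polynomial

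$$T(a)=\sum_{A\subset[k],\,|A|\le d}c_A\prod_{j\in A}a_j$$

that equals $-\prod_ja_j$ whenever $|\sum_ja_j|\le d$. Put $\Lambda=\sum_A|c_A|\ge1$ and $\delta=\varepsilon/4$. With probability $1-\delta$, we draw $(i,\sigma)\sim\mu_s$ and set

$$\langle w,Z\rangle=F(w):=\sum_Ac_A\Big(\prod_{j\in A}\sigma_j\Big)w_{(i_j)_{j\in A}} .$$

**Steering samples.** With probability $\delta/5$ each, we set $\langle w,Z\rangle=-(5K/\delta)\,\ell(w)$, where $K$ is a large constant and ℓ is one of the following random functionals:

$$\begin{aligned}
\ell_1(w)&=\sqrt D\,w_\emptyset,\\
\ell_2(w)&=4DN^{d/2}(\sigma w_I-w_\emptyset), && l\in\{0,\dots,d\},\ I\in[N]^l,\\
\ell_3(w)&=8\langle u,\sigma\rangle,\\
\ell_4(w)&=\textstyle\sum_{j=1}^l\sigma_jw_{I_j}-\sigma_1\cdots\sigma_l\,w_I-(l-1)w_\emptyset, && l\in\{1,\dots,d\},\ I\in[N]^l,\\
\ell_5(w)&=\textstyle\sum_{j=1}^k\sigma_jw_{i_j}-(k-2)w_\emptyset, && (i,\sigma)\sim\mu_s .
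\end{aligned}$$

In $\ell_2,\ell_3,\ell_4$, the level $l$, then the tuple $I$, and the signs σ are drawn uniformly.

On the unit sphere, $\ell_1$ and $\ell_2$ push all entries $w_I$ to a common absolute value, and $\ell_3$ pushes $u$ to zero. The functional $\ell_4$ makes the entries multiplicative, and $\ell_5$ selects $s$. The next lemma shows that their combined effect does not weaken with the dimension.

**Lemma 8.** *Let $\pi(w)=\sum_{j=1}^5\mathbb E[\ell_j(w)]^+$. Then $\pi(\bar v)\le1+2\eta$. Moreover, there is $L\ge1$, depending only on $J$, such that every unit vector $w$ satisfies*

$$\pi(w)\ge1+|w-\bar v|_1/L .$$

### 4.3. An Exponential Lower Bound

Theorem 6 leaves room for a mildly superpolynomial learner. Our second example excludes this at smaller margins in the SQ model. Its inputs are simply a truncated Gaussian together with two atoms.

**Theorem 9.** *For every $\nu\in(0,1/2)$ there is $C'>0$ with the following property. Whenever $C'\le\omega\le\sqrt n$, there is a finite family of class-balanced distributions on the ball of radius $R=2\sqrt n$ in $\mathbb R^n$ such that:*

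*(a) For each member and each $m\ge C'n\omega^4$, the following holds with probability at least $0.99$. The parameter ν is in the non-convex range, and every global solution of (1) has margin at least $R/(5\omega\sqrt n)$ and generalization error at most ν.*

*(b) Every SQ learner of complexity $e^{\omega^2/200}$ fails on the family to reach error $\nu+\nu/(100\omega)$.*

Let $g$ be the standard normal density and $g_0=g(0)$. Define $p$ by

$$\nu=p\Big(\frac12-\frac{g_0}{50\,\omega}\Big).$$

The family is indexed by the unit vectors $s$ with $s_1=1/2$ and all other entries $\pm\sqrt{3/(4(n-1))}$. With probability $p$, we draw $Z$ from the density $1+\sin(\omega\langle s,z\rangle)$ with respect to $N(0,I_n)$, and replace it by $0$ if $\|Z\|>R$. With probability $1-p$, we put $Z=2e_1$.

Periodic labels along a hidden direction are a known source of hardness (Song et al., 2017; Bruna et al., 2021; Diakonikolas et al., 2023; Tiegel, 2023). What we show is that CVaR minimization exploits them. The atom $2e_1$ prevents the sign reversal of Section 4.1.

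In terms of the margin $\gamma=R/(5\omega\sqrt n)$, the lower bound is $\exp(\Omega(R^2/(n\gamma^2)))$. At $\omega=\sqrt n$ it is $2^{\Omega(n)}$, which is optimal up to a logarithmic factor in the exponent. Indeed, if some hyperplane has population margin γ, querying the errors of a net of $(R/\gamma)^{O(n)}$ hyperplanes finds one with error at most $\nu+2\tau$.

## 5. Conclusions

We showed that the guarantee of globally solved Eν-SVC can be recovered by convex ν-SVC when the margin is a sufficiently large multiple of $R/\sqrt n$. At every smaller order of margin, it is out of reach of polynomial SQ learners and, under Assumption 1, of all polynomial-time learners. In this worst-case sense, the global search of Takeda and Sugiyama has no efficient substitute, even if only prediction matters.

Two questions remain open. We do not know whether the guarantee can be attained in polynomial time at margin $tR/\sqrt n$ for each fixed small $t$, with an exponent that depends on $t$. We also do not know whether the constant error gap of Theorem 6 and the exponential bound of Theorem 9 can occur together.

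## A. Proof of Lemma 2

Write $\hat{\mathbb E}$ for the average over the training set. The ν-tail distribution has density at most $1/\nu$ with respect to the empirical distribution. For $\lambda>0$, Jensen's inequality therefore gives the entropic bound (cf. Ahmadi-Javid, 2012)

$$e^{\lambda\phi_{1-\nu}(w,0)}\le\nu^{-1}\hat{\mathbb E}\,e^{-\lambda y\langle w,x\rangle}.$$

Averaged over uniform $w\in\{\pm1/\sqrt n\}^n$, the right side is at most $\nu^{-1}e^{\lambda^2R^2/(2n)}$. So some unit vector has CVaR at most $\ln(1/\nu)/\lambda+\lambda R^2/(2n)$. The minimum of this expression over λ is $\gamma_0$. ∎

## B. Proof of Theorem 3

Let $(w^*,b^*)$ be the given solution. Evaluating (1) with parameter $2\nu$ at $(w^*,b^*,\gamma)$ and using Lemma 2, we get

$$2\nu\,\phi_{1-2\nu}(w^*,b^*)\le\nu\,\phi_{1-\nu}(w^*,b^*)-\nu\gamma\le-\nu(\gamma-\gamma_0)<0 .$$

The objective is positively homogeneous in $(w,b,\rho)$, and it is non-negative at $w=0$ because $\nu<\min(m_+,m_-)/m$. Hence every solution of the relaxation $\|w\|\le1$ has unit norm.

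Let $(w^\circ,b^\circ,\rho^\circ)$ be a solution and write its value as $-2\nu\kappa$, so that $\kappa\ge(\gamma-\gamma_0)/2$. Put $M=y(\langle w^\circ,x\rangle+b^\circ)$ and

$$a:=\rho^\circ-\kappa=\hat{\mathbb E}[\rho^\circ-M]^+/(2\nu)\ge0 .$$

If $a=0$, then $M\ge\kappa$ on all samples. Otherwise, for θ uniform on $[-a,a]$, each sample satisfies

$$\Pr_\theta\{M+y\theta<\kappa\}\le[\rho^\circ-M]^+/(2a).$$

The right side has empirical mean ν. So for some θ, at most a fraction ν of the samples have $M+y\theta<\kappa$. This means $\alpha_{1-\nu}(w^\circ,b^\circ+\theta)\le-\kappa$.

Finally, $\alpha_{1-\nu}(w^\circ,\cdot)$ is an order statistic of $m$ linear functions with slopes $\pm1$, and it tends to $+\infty$ in both directions. We find a minimizer $b'$ by checking the at most $m^2$ crossing points. ∎

## C. Proof of Lemma 4

Put $Z_i=y_ix_i$ and $r_\pm=\rho\mp b$. The objective of (1) equals $\frac12\hat\psi_+(w,r_+)+\frac12\hat\psi_-(w,r_-)$, where

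$$\hat\psi_\pm(w,r)=-\nu r+\frac2m\sum_{i:\,y_i=\pm1}[r-\langle w,Z_i\rangle]^+ .$$

Both functions have expectation ψ. Let Δ be the supremum of $|\hat\psi_\pm-\psi|$ over both signs, $\|w\|\le1$ and $|r|\le R$. It does not depend on ν.

By symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12), $\mathbb E\Delta$ is at most a universal constant times

$$\mathbb E\sup_{w,r}\Big|\frac1m\sum_i\epsilon_i(r-\langle w,Z_i\rangle)\Big|\le\frac{2R}{\sqrt m},$$

where the $\epsilon_i$ are independent uniform signs. For a suitable $c_1$, the inequalities of Markov and Chebyshev then give $4\Delta\le c_1R/\sqrt m$ and $2m_\pm/m\ge1-c_1/\sqrt m$ with probability at least $0.99$.

On this event, $\hat\psi_\pm$ and ψ are strictly decreasing in $r$ below $-R$ and strictly increasing above $R$. So their minima are attained, and only at points with $|r|\le R$. The optimal value of (1) is thus within Δ of $\psi^*$, and a global solution satisfies

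$$\tfrac12\psi(\hat w,\hat r_+)+\tfrac12\psi(\hat w,\hat r_-)\le\psi^*+2\Delta .$$

Both values of ψ are at least $\psi^*$, so each is at most $\psi^*+4\Delta$.

The left derivative of (1) in ρ is non-positive at $\hat\rho$. Hence at most a fraction ν of the samples have $y_i(\langle\hat w,x_i\rangle+\hat b)<\hat\rho$, and the margin is at least $\hat\rho$. ∎

## D. Proof of Lemma 5

For a query $q$, let $\tilde q$ be its conditional expectation given the input of the randomized map. Then $|\tilde q|\le1$ and $\mathbb E_{P_s}q-\mathbb E_{P_0}q=\langle\tilde q,f_s\rangle_\mu$. By the Cauchy–Schwarz inequality in $L^2(\mu\otimes\mu)$,

$$\mathbb E_s\langle\tilde q,f_s\rangle^2=\langle\tilde q\otimes\tilde q,\ \mathbb E_sf_s\otimes f_s\rangle\le\big(\mathbb E\langle f_s,f_{s'}\rangle^2\big)^{1/2}\le\beta .$$

So the two expectations differ by more than $1/B$ for at most a fraction $B^2\beta$ of all $s$.

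Let the oracle answer $\mathbb E_{P_0}q$ whenever this is valid. Fix the learner's coins and run it on the answers $\mathbb E_{P_0}q$. This determines at most $B$ queries and an output $h$. We add the query $\mathbf 1\{h(x)\ne y\}$.

For all but a fraction $(B+1)B^2\beta$ of the $s$, the true run coincides with this run and the claimed inequality holds. Averaging over the coins and then choosing $s$ completes the proof. ∎

## E. Proof of Lemma 8

**Value at $\bar v$.** We have $\ell_1(\bar v)=1$, $\ell_2(\bar v)\le0$ and $\ell_3(\bar v)=0$. At $v(s)$, the first $l+1$ terms of $\ell_4$ are signs with product $-1$. Their sum is at most $l-1$, so $\ell_4\le0$. In the same way, $\ell_5(v(s))\le0$ with probability at least $1-\eta$, and $\ell_5(v(s))\le2$ always. Hence $\pi(\bar v)\le1+2\eta$.

**Clipping.** Let $\|w\|=1$ and $a=[w_\emptyset]^+$. Obtain $w'$ by clipping every $w_I$ to $[-a,a]$ and setting $u=0$. Put

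$$e=\|w-w'\|,\qquad e'=a\sqrt D-\|w'\|\ge0,\qquad Q(w)=\mathbb E[\ell_4(w)]^++\mathbb E[\ell_5(w)]^+ .$$

We have $[|w_I|-w_\emptyset]^+\ge|w_I-w'_I|$. Also, $\operatorname{avg}|z_I|\ge N^{-d/2}(\operatorname{avg}z_I^2)^{1/2}$ for any vector $z$ with at most $N^d$ entries. Therefore

$$\mathbb E[\ell_2(w)]^+\ge2\sum_l\big(\operatorname*{avg}_{I\in[N]^l}(w_I-w'_I)^2\big)^{1/2}.$$

Hölder's inequality and $\mathbb E\langle u,\sigma\rangle^4\le3\|u\|^4$ give $\mathbb E|\langle u,\sigma\rangle|\ge\|u\|/\sqrt3$, so $\mathbb E[\ell_3(w)]^+\ge2\|u\|$. These two terms sum to at least $2e$. Since $\|w'\|\ge1-e$,

$$\pi(w)\ge a\sqrt D+2e+Q(w)\ge1+e+e'+Q(w). \tag{4}$$

**Rounding.** Let $\tilde w_I=\mathrm{sign}(w'_I)$ with $\mathrm{sign}(0)=1$, and let the $u$-part of $\tilde w$ be zero. Then $\tilde w_\emptyset=1$. If $a>0$, the inequality $a-|z|\le(a^2-z^2)/a$ for $|z|\le a$ gives

$$|w'-a\tilde w|_1\le(a^2D-\|w'\|^2)/a\le2\sqrt D\,e'.$$

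If $a=0$, the left side vanishes. In both cases,

$$|w-a\tilde w|_1\le\sqrt D\,(e+2e'). \tag{5}$$

**Decoding.** Let $s'\in\{\pm1\}^N$ consist of the entries of $\tilde w$ with $l=1$. When $\sigma_j=s'_{I_j}$ for all $j$, we have $\ell_4(\tilde w)=|\tilde w_I-v_I(s')|$. Thus

$$\mathbb E[\ell_4(\tilde w)]^+\ge|\tilde w-v(s')|_1/(d\,2^d).$$

Let $\theta=\operatorname{avg}_is_is'_i$. By (3), the event that $\sigma_j=s'_{i_j}$ for all $j$ has probability $2^{-k}(1-(1-2\eta)\theta^k)$. Since $k$ is odd, this is at least $2^{-k}(1-\theta)/2$. On this event $\ell_5(\tilde w)=2$, so

$$\mathbb E[\ell_5(\tilde w)]^+\ge2^{-k}(1-\theta).$$

Changing one factor at a time shows that $|v(s')-v(s)|_1\le\sum_ll(1-\theta)\le d^2(1-\theta)$. Altogether, $|\tilde w-v(s)|_1\le d^22^kQ(\tilde w)$.

Each index in $\ell_4$ and $\ell_5$ is uniform on its level, and $d<k$. Hence $Q$ is $2k$-Lipschitz with respect to $|\cdot|_1$. It is also positively homogeneous, so (5) yields

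$$|a\tilde w-av(s)|_1\le d^22^k\big(Q(w)+2k\sqrt D\,(e+2e')\big). \tag{6}$$

Finally, $|av(s)-\bar v|_1=\sqrt D\,|a\sqrt D-1|\le\sqrt D\,(e+e')$. Adding this to (5) and (6) gives $|w-\bar v|_1\le L(e+e'+Q(w))$, where $L$ depends only on $J$. The lemma follows from (4). ∎

## F. Proof of Theorem 6

**Constants.** Choose an odd $J>12C$ with $4e^{-J/2}\le\varepsilon/16$. For part (c), also require that $c_0J>2C$ and that Assumption 1 applies to $k$. Put

$$\zeta=\frac{\varepsilon}{32\Lambda L\sqrt D},\qquad K=\frac{2(\Lambda\sqrt D+\Lambda+1)}{\zeta},$$

and choose a positive rational $\eta\le\min\{\varepsilon/16,\zeta/4\}$. None of these depends on $n$.

The functional $w\mapsto w_I$ has norm at most $N^{d/2}$, and $N^d\le\sqrt n$. So $\|Z\|\le R:=C_R\sqrt n$ for a constant $C_R$. Choose $C'$ so that $m\ge C'n$ implies $c_1R/\sqrt m\le\varepsilon/(16\sqrt D)$ and $c_1/\sqrt m<\varepsilon$.

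**Part (a).** We work on the event of Lemma 4 and fix $\nu\in[\varepsilon,1-\varepsilon]$. The tuple $i$ is uniform under $\mu_s$, so

$$\mathbb E|F(w)|\le\Lambda|w|_1\quad\text{for all }w. \tag{7}$$

Every random variable $\chi\in[0,1]$ with mean ν satisfies $\psi(w,r)\ge-\mathbb E[\chi\langle w,Z\rangle]$. Take $\chi=1$ on steering samples with $\langle w,Z\rangle<0$, take $\chi=0$ on the other steering samples, and let χ be constant on the informative ones. The mean can be made ν because $\delta\le\nu\le1-\delta$. For unit $w$ and all $r$, this gives

$$\psi(w,r)\ge K\pi(w)-\Lambda\sqrt D. \tag{8}$$

By Lemma 8, $\psi^*\ge K-\Lambda\sqrt D>1$, so the optimal value of (1) is positive.

In the other direction, $\psi^*\le\psi(\bar v,0)\le K(1+2\eta)+\Lambda$. By (8) and Lemma 4, every global solution has $\pi(\hat w)\le1+\zeta$. Lemma 8 then gives $|\hat w-\bar v|_1\le L\zeta$. By (7) and Markov's inequality,

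$$\Pr\{|F(\sqrt D\,\hat w)-F(v(s))|>1/4\}\le4\Lambda\sqrt D\,L\zeta=\varepsilon/8 .$$

Next, $F(v(s))=T(a)$ with $a_j=\sigma_js_{i_j}$. The law of $a$ has density at most 2 with respect to the uniform law. By Hoeffding's inequality, $T(a)\ne1$ with probability at most $\eta+4e^{-d^2/(2k)}\le\varepsilon/8$. Including the steering samples, we obtain

$$\Pr\big\{\sqrt D\,\langle\hat w,Z\rangle\notin[3/4,\,5/4]\big\}\le\varepsilon/2. \tag{9}$$

Thus $\psi(\hat w,\cdot)$ has slope at most $-\varepsilon/2$ below $3/(4\sqrt D)$ and at least $\varepsilon/2$ above $5/(4\sqrt D)$. By Lemma 4, the points $\hat\rho\pm\hat b$ minimize this function up to $\varepsilon/(16\sqrt D)$. Therefore $\sqrt D(\hat\rho\pm\hat b)\in[5/8,11/8]$, and so

$$\sqrt D\,\hat\rho\ge5/8,\qquad\sqrt D\,|\hat b|\le3/8 .$$

The first inequality gives the margin bound with $t=5/(8C_R\sqrt D)$. The second, together with (9), gives error at most $\varepsilon/2$.

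**Part (b).** A labeled sample is generated from one draw of $\mu_s$ by a randomized map that does not involve $s$. Let $P_0$ be the result of using μ instead. Since $F$ is odd in σ, the informative part of $Z$ is symmetric under $P_0$. On this part $x$ is independent of $y$, so every classifier has

$$\mathrm{err}_{P_0}\ge(1-\delta)/2=1/2-\varepsilon/8. \tag{10}$$

For the densities (3), we have $\langle f_s,f_{s'}\rangle=(1-2\eta)^2\theta^k$ with $\theta=\operatorname{avg}_is_is'_i$. Since $\mathbb E\theta^{2k}\le(2k-1)!!/N^k$, Lemma 5 applies with $\beta=O(N^{-k/2})=O(n^{-J/4})$. For $B=n^C$, we have $(B+1)B^2\beta\to0$ and $1/B\to0$, which proves (b).

**Part (c).** Suppose that such a learner exists, and take $n=N^{2d}$. Given samples from $\mu_s$ or μ, apply the randomized map and run the learner with its time limit enforced. Estimate its error on $n$ fresh samples, and answer "$\mu_s$" if the estimate is below $1/2-\varepsilon/2$.

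This answer has probability at least $2/3-o(1)$ under $\mu_s$. By (10), it has probability $o(1)$ under μ. The test runs in polynomial time and uses at most $2N^{2dC}\le N^{c_0k}$ samples for large $N$, contradicting Assumption 1.

In the bit model, we round the coordinates of $Z$ toward zero to $O(\log n)$ bits. This preserves the symmetry used in (10) and moves $Z$ by $o(1)$, so the argument for (a) is unaffected apart from its constants. ∎

## G. Proof of Theorem 9

Implicit constants depend only on ν, and ω is taken large in terms of ν. In particular, $p\ge2\nu$ and $1-p$ is bounded away from zero.

**Expansion of the objective.** Fix a unit vector $w$, and put $c=\langle w,s\rangle$ and $A=e^{-\omega^2(1-c^2)/2}$. Before truncation, $\langle w,Z\rangle$ has density $g(z)(1+A\sin(\omega cz))$ on the Gaussian part.

A standard Gaussian vector has norm above $2\sqrt n$ with probability at most $e^{-n/2}$. By the Cauchy–Schwarz inequality, truncation changes ψ by at most $2e^{-n/4}=O(\omega^{-3})$. Thus

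$$\psi(w,r)=p\Big(H(r)+\frac{g_0r}{50\omega}+A\,S(r,\omega c)\Big)+(1-p)[r-2w_1]^++O(\omega^{-3}),$$

where

$$H(r)=\frac12\int|r-z|\,g(z)\,dz,\qquad S(r,\lambda)=\int_{-\infty}^r(r-z)g(z)\sin(\lambda z)\,dz .$$

The function $H$ is even and convex, with $H(0)=g_0$ and $H''=g$. We always have $|S|\le1+|r|$, and three integrations by parts give

$$S(r,\lambda)=-g(r)\sin(\lambda r)/\lambda^2+O\big((1+|r|)/|\lambda|^3\big).$$

If $c^2\le1/2$, then $A\le e^{-\omega^2/4}$. If $c^2>1/2$, then $A(c^{-2}-1)\le2A(1-c^2)=O(\omega^{-2})$. In both cases,

$$A\,S(r,\omega c)=-A\,g(r)\sin(\omega cr)/\omega^2+O\big((1+|r|)/\omega^3\big). \tag{11}$$

We rescale the objective as

$$V(w,\kappa):=\frac{\omega^2}{pg_0}\big(\psi(w,\kappa/\omega)-pg_0\big).$$

For $|\kappa|\le2$, we obtain

$$V(w,\kappa)=\frac{\kappa^2}2+\frac\kappa{50}-A\sin(c\kappa)+\frac{(1-p)\omega^2}{pg_0}\Big[\frac\kappa\omega-2w_1\Big]^++O(1/\omega). \tag{12}$$

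Since $9/32+3/200-\sin(3/4)<-0.385$, we have $V(s,3/4)\le-0.38$.

**Location of near-minimizers.** We claim that

$$V(w,\kappa)\ge-0.34\quad\text{for all unit }w\text{ and all }\kappa\notin(0.4,\,1.2). \tag{13}$$

There are four cases.

1. Let $|\kappa|\le0.4$. The first three terms of (12) sum to at least $\kappa^2/2-1.02|\kappa|\ge-0.328$.

2. Let $1.2\le|\kappa|\le2$. They sum to at least $\kappa^2/2-|\kappa|/50-1\ge-0.304$.

3. Let $|\kappa|\ge2$. Convexity gives $H(\kappa/\omega)-g_0\ge\frac{|\kappa|}2(H(2/\omega)-g_0)$. With (11), this yields $V\ge(0.98-O(1/\omega))|\kappa|-1>0$.

4. Let $-1.2\le\kappa\le-0.4$, so that $\kappa^2/2+\kappa/50>0$. If $c\ge0$, then $-A\sin(c\kappa)\ge0$. If $-31/32\le c<0$, then $A=O(1/\omega)$. If $c<-31/32$, then $\|w+s\|<1/4$ and hence $w_1<-1/4$, so the fourth term of (12) is of order $\omega^2$.

This proves (13). By (12) and the third case, $V\ge-2$ everywhere, so $\psi^*\ge pg_0/2$.

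**Part (a).** For $m\ge C'n\omega^4$, we have $c_1R/\sqrt m\le0.02\,pg_0/\omega^2$. On the event of Lemma 4, the optimal value of (1) is therefore positive, and every global solution satisfies

$$V\big(\hat w,\omega(\hat\rho\pm\hat b)\big)\le-0.36.$$

By (13), both numbers $\omega(\hat\rho\pm\hat b)$ lie in $(0.4,1.2)$. Hence $|\hat b|<0.4/\omega$, and the margin is at least $\hat\rho>0.4/\omega=R/(5\omega\sqrt n)$.

The convex function $\psi(\hat w,\cdot)$ is smaller at $\hat\rho+\hat b>0.4/\omega$ than at $0.4/\omega$. Its right derivative at $0.4/\omega$ is thus negative, which gives

$$\mathrm{err}\le\Pr\{\langle\hat w,Z\rangle\le|\hat b|\}\le\Pr\{\langle\hat w,Z\rangle\le0.4/\omega\}<\nu .$$

**Part (b).** We apply Lemma 5 with $\mu=N(0,I_n)$ and $f_s(z)=\sin(\omega\langle s,z\rangle)$. The Gaussian characteristic function gives

$$\langle f_s,f_{s'}\rangle=e^{-\omega^2}\sinh(\omega^2\langle s,s'\rangle).$$

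Here $\langle s,s'\rangle=\frac14+\frac34\theta$, where θ is the mean of $n-1$ independent uniform signs. Except with probability $2e^{-(n-1)/18}$, we have $|\theta|\le1/3$ and hence $\langle s,s'\rangle\in[0,1/2]$. As $\omega^2\le n$,

$$\mathbb E\langle f_s,f_{s'}\rangle^2\le e^{-\omega^2}+2e^{-(n-1)/18}\le e^{-\omega^2/20}.$$

We may take $\beta=e^{-\omega^2/40}$. For $B=e^{\omega^2/200}$, this gives $(B+1)B^2\beta\le2e^{-\omega^2/100}\le0.01$.

Under $P_0$, the input is independent of the label on the Gaussian part, so every classifier has error at least $p/2$. By Lemma 5, with probability at least $0.99$ the learner's error is at least

$$\frac p2-\frac1B=\nu+\frac{pg_0}{50\,\omega}-e^{-\omega^2/200}>\nu+\frac{\nu}{100\,\omega}.\qquad∎$$
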